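# Superexponential Quantum Advantage in Stationary Signal Sensing with Limited Classical Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Oh showed that entangled idlers exponentially shorten the time needed to learn the characteristic function of a stationary signal on a window of $n$ temporal modes. At a fixed query scale $\kappa$, this advantage is at most exponential if the whole measurement record is kept. We determine what happens when only $S$ classical bits are kept. We consider idler-free protocols that use arbitrary probes and measurements within blocks no longer than a window, and carry only these bits between blocks. For $\kappa\ge1/2$, accuracy $1/(200n)$, large $n$, and $S$ between a sufficiently large polynomial and $e^n$, the optimal acquisition time is $S(2\kappa n/\log S)^n$ windows, up to a factor $e^{\pm\gamma n}$. Here $\gamma\in(0,1)$ is arbitrary, and the signals have a dependence range of fifteen windows and mean power at most $n^{200/\gamma}$. Larger registers do not improve the rate $(2e\kappa)^n$ reached at $S=e^n$. In particular, with polynomial memory these protocols need $n^{(1-o(1))n}$ windows, whatever their probe energy. An entanglement-assisted protocol learns the same signals with $O(n^2)$ windows and $O(n^4)$ bits.

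## I. Introduction

A continuously running sensor produces data for as long as it observes its source. Its storage is finite, so a long observation must be summarized as it proceeds. When the quantity of interest is chosen only afterward, this summary can limit what the sensor learns.

Quantum learning theory shows that entanglement can remove the need for very long observations. Oh et al. proved that learning the characteristic function of an $n$-mode random displacement channel on $|\beta|^2\le\kappa n$ takes $\Omega((1+1.98\kappa)^n)$ uses without entanglement, while two-mode squeezed probes are efficient [1]. The advantage has been demonstrated with light [2], and related exponential separations arise from an ancillary qubit [3] or from squeezing [4]. Park and Oh extended it to one realization of a stationary signal [5]. At accuracy of order $1/n$, they proved that sequential idler-free sensing needs $\Omega((2\kappa+\sqrt{1+4\kappa^2})^{n/2})$ windows.

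The comparisons in Refs. [1,5] treat classical storage as free. Under that convention the separation at fixed $\kappa$ cannot exceed an exponential, because heterodyne detection succeeds with $e^{2\kappa n}\operatorname{poly}(n)$ windows. That protocol, however, keeps an exponentially long record until the query arrives, whereas the entanglement-assisted record is short. How large is the advantage when both sensors have the same storage?

In this work, we find the tradeoff between time and memory, including the constant in the base, for idler-free protocols whose quantum operations are confined to blocks of at most one window. We assume $\kappa\ge1/2$, accuracy $1/(200n)$, and finitely dependent signals whose power bound is a sufficiently large polynomial. With a sufficiently large polynomial register, the optimal time is $[\Theta(n/\log n)]^n$ windows. It decreases with the register size and reaches the rate $(2e\kappa)^n$ at $e^n$ bits. Even this endpoint strengthens the sequential bound of Ref. [5] at our accuracy, for every finite register. At $\kappa=1.4$, the base rises from $2.40$ to arbitrarily close to $7.61$.

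Our lower bound uses the sinusoidal perturbation and testing reduction of Ref. [1], and the pulse shape of Ref. [5]. It has two further ingredients. First, Lieb's inequality for ambiguity functions [6] lets us bound all higher moments of the measurement response, where Refs. [1,5] bound the second. Second, we show that on our signal family a register of $S$ bits can exploit only the $S$ largest responses it encounters.

The second ingredient belongs to the theory of memory–sample lower bounds developed by Raz [7]. For parity learning with label bias $b$, Garg, Kothari, Liu, and Raz obtained a memory bound proportional to $1/b$ [8], and the optimal dependence $1/b^2$ was proved recently [9,10]. We claim no new bound for that problem. In sensing, the bias varies with the outcome and is influenced by the learner, so we prove the statement we need directly. Our argument uses stopping rules in the spirit of Ref. [7] and a degree truncation in the spirit of Forbes and Kelley [11]. The matching protocol uses the halving algorithm [12] to keep a short list of informative queries, an idea also used in shadow tomography [13].

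## II. Setup

### A. Stationary signals and the learning task

We use the lossless interface of Ref. [5]. Each bin $I_j=[j\tau_B,(j+1)\tau_B)$ carries one bosonic mode. A complex classical field $\xi(t)$ applies the displacement $D(X_j)$ to this mode, where

$$
X_j=\tau_B^{-1/2}\int_{I_j}\xi(t)\,dt,\qquad D(\alpha)=e^{\alpha\hat a^\dagger-\bar\alpha\hat a}.
$$

Write $[\alpha,\beta]=2\operatorname{Im}\alpha^\dagger\beta$, so that $D^\dagger(\alpha)D(\beta)D(\alpha)=e^{i[\alpha,\beta]}D(\beta)$. A window has duration $T=n\tau_B$ and displacement vector $X=(X_0,\dots,X_{n-1})$. The target is

$$
\chi(\beta)=\mathbb E\,e^{i[X,\beta]},\qquad \beta\in\mathbb C^n,\quad|\beta|^2\le\kappa n.
$$

Throughout, $\kappa\ge1/2$ and $0<\gamma<1$ are fixed, and $n$ exceeds a threshold depending only on them. Implied constants may depend on both. Logarithms are natural. We set

$$
\varepsilon=\frac1{200n},\qquad P=n^{200/\gamma}.
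$$

The signal class $\mathcal C$ consists of the strictly stationary fields with $\tau_B\mathbb E|\xi(t)|^2\le P$ whose histories before $t$ and after $t+15T$ are independent for every $t$.

A protocol observes one realization during a fixed interval $[0,T_{\rm tot})$ and then receives $\beta$. It *learns* $\mathcal C$ if, for every signal in $\mathcal C$ and every allowed $\beta$, its estimate of $\chi(\beta)$ has error at most $\varepsilon$ with probability at least $2/3$.

### B. Sensing protocols with limited memory

An *idler-free block protocol with $S$ bits* partitions the bins in advance into consecutive blocks of at most $n$ bins. It keeps a register $v\in\{0,1\}^S$. In each block it prepares an arbitrary joint state of the block's modes, exposes all of them to the signal, and measures them with an arbitrary joint POVM. The state and POVM may depend on $v$, and the outcome becomes the new register value. No quantum system passes between blocks. The estimate is computed from $\beta$ and the final register.

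Computation and probe energy are unrestricted. Every stage may also use a clock and an unlimited read-only random tape independent of the signal. Blocks of one bin give the sequential local protocols of Ref. [5], with their record limited to $S$ bits.

We do not cover probes entangled across the whole acquisition, the second class in Ref. [5]. Feedback in that class can write the record into unused probes, so a bound on the register alone would not restrict storage.

## III. Entanglement-assisted sensing

The scheme of Ref. [5] prepares a two-mode squeezed vacuum in each bin and performs a Bell measurement on the probe and its idler. With squeezing $r$, the outcome is $Y_j=X_j+\Xi_j$, with independent circular Gaussian noise $\Xi_j\sim\mathcal{CN}(0,e^{-2r})$. Rounding these outcomes gives a small register (Appendix A1).

**Proposition 1 (Bell measurements with a finite register).** With $r=\frac12\log(\kappa n)$, the Bell scheme learns $\mathcal C$ using $T_{\rm tot}=O(n^2)T$ and $O(n^4)$ classical bits. No quantum system passes between bins.

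## IV. Limits of idler-free sensing with limited memory

### A. The time–memory tradeoff

Let $s=\min\{1,(\log S)/n\}$ and define

$$
\mathcal T(S)=\left(\frac{2\kappa e^{s}}{s}\right)^{n}
=\begin{cases}
S\,(2\kappa n/\log S)^n,& S\le e^n,\\
(2e\kappa)^n,& S\ge e^n.
\end{cases}
\tag{1}
$$

**Theorem 1 (Necessary acquisition time).** For every integer $S\ge n$, every idler-free block protocol with $S$ bits that learns $\mathcal C$ has

$$
T_{\rm tot}/T\ge e^{-\gamma n}\,\mathcal T(S).
$$

**Theorem 2 (Sufficient acquisition time).** For every integer $S\ge P$, an idler-free block protocol with $S$ bits learns $\mathcal C$ with

$$
T_{\rm tot}/T\le e^{\gamma n}\,\mathcal T(S).
$$

It uses a fixed sequence of Gaussian probes and Gaussian measurements with squeezing $O(\log n)$. A protocol with one-bin blocks achieves the same bound multiplied by $(\pi+1)^n$.

The full proofs are in Appendices B and A, respectively. We first describe the hard signals and explain where Eq. (1) comes from.

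### B. A hard stationary signal family

We take $\tau_B=1$ from now on. Start with a Poisson process of rate $1/(10n)$, and keep each point that has no other point within distance $5n$. The retained points form a Matérn hard-core process [14] of rate

$$
\mu=\frac1{10en}.
$$

Each retained point $\tau$ starts a pulse with independently drawn amplitudes. Put $m=3n$ and $w=1/40$. For $j=1,\dots,m$, group $j$ starts at $\tau+j-1$ and consists of three adjacent intervals of width $w$, on which

$$
\xi=\zeta_j/w,\qquad \xi=a_j/w,\qquad \xi=-\zeta_j/w.
$$

We call the middle interval a signal component. On $[\tau+m,\tau+m+w)$ the field is $\zeta_{m+1}/w$, and elsewhere it vanishes. The background $\zeta$ is an independent random walk with $\zeta_0=0$ and $\mathcal{CN}(0,2)$ increments. This shape is due to Park and Oh [5].

Our amplitude law has two scales. Let $q$ be the least odd integer with $q\ge n^{80/\gamma}$. Represent $\mathbb G=\mathbb Z_q^n$ by integer vectors with entries in $(-q/2,q/2)$. We embed $\mathbb C^n$ in $\mathbb C^{3n}$ as the central $n$ coordinates and set

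$$
a=\alpha+n^2z,\qquad\alpha\in\mathbb C^{3n},\quad z\in\mathbb G.
$$

Under the null hypothesis, $\alpha\sim\mathcal{CN}(0,n^2\mathbb I)$ and the label $z$ is independent and uniform. An alternative is indexed by $\eta\in\mathbb C^n$ and $k\in\mathbb G$, which are the same for all pulses. Its density for $(\alpha,z)$ relative to the null is

$$
1+\sin\phi,\qquad\phi=[a,\eta]+2\pi k\cdot z/q.
\tag{2}
$$

This is normalized because $\phi$ is odd under $(\alpha,z)\mapsto(-\alpha,-z)$. In the testing problem, $\eta$ is uniform in the query ball and $k$ is independent and uniform in $\mathbb G$.

The direction $\eta$ controls how strongly a measurement responds to a pulse. The parameter $k$ gives that response a phase that depends on the label, which obstructs averaging different pulses in a small register. The outer $2n$ groups carry noise, so a block that meets the central groups has no quiet bin to use as an idler.

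### C. Hypothesis testing and the proof mechanism

*A separating query.* For most $\eta$, a query close to $\eta$ separates the null from the alternative by more than $2\varepsilon$. The final register of a successful learner must therefore distinguish them once $(\eta,k)$ is revealed.

*Strong responses are rare.* Each pulse multiplies the likelihood ratio by a factor $1+\operatorname{Re}(e^{2\pi ik\cdot z/q}F)$. For every probe, measurement, outcome, and arrival time, we prove

$$
\mathbb E_\eta|F|^p=O(\sqrt n)\,(ep\kappa)^{-n},\qquad2\le p\le2n.
\tag{3}
$$

For $n\le S\le e^n$, take $p=2n/\log S$. Markov's inequality shows that $|F|^2\ge1/S$ holds on at most a fraction $O(\sqrt n)(\log S/2\kappa n)^n$ of the directions.

*Weak responses cannot be accumulated.* With a full record, the sum of all squared responses governs distinguishability. With $S$ bits, we show that the $S$ largest already must have a non-negligible sum. The learner thus needs roughly $S$ responses of squared size $1/S$, and waiting for them takes the time in Eq. (1).

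### D. Attaining the bound

A Gaussian probe and measurement estimate $\chi(\beta)$ with variance at most $S$ on an ellipsoid of queries. About $(2\kappa n/\log S)^n$ suitably squeezed ellipsoids cover the query ball. Our protocol visits these settings in turn and fills its register with data from each. It compares the resulting estimates with a current model of $\chi$, records a disagreement if there is one, and erases the data. Polynomially many sweeps produce a model that is accurate on the whole ball.

### E. Comparison with equal memory

Give both sensors $S=n^A$ bits for a fixed integer $A\ge5$. On the class $\mathcal C$, Proposition 1 and Theorem 1 give

$$
\frac{T_{\rm tot,EA}}T=O(n^2),\qquad
\frac{T_{\rm tot,IF}}T\ge\left(\frac{2\kappa e^{-\gamma}\,n}{A\log n}\right)^n=n^{(1-o(1))n}
$$

for the entanglement-assisted scheme and for idler-free block protocols, respectively. If $A\ge200/\gamma$, Theorem 2 shows that the optimal idler-free time is $[\Theta(n/\log n)]^n$ windows, both for block protocols and for sequential local protocols. For these registers the lower bound cannot be improved by more than a factor $e^{2\gamma n}\operatorname{poly}(n)$.

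Both theorems also hold for the independent channel uses of Ref. [1], with constant accuracy $\varepsilon=1/5$ and the power bound $\mathbb E|X|^2\le nP$. There each use is one block, and $T_{\rm tot}/T$ is replaced by the number of uses (Appendix B5).

## V. Conclusion

We have determined, up to an arbitrarily small error in the exponential rate, how classical memory limits idler-free block protocols on finitely dependent stationary signals of sufficiently large polynomial power. At a fixed query scale $\kappa\ge1/2$ and accuracy $1/(200n)$, polynomial storage turns the exponential advantage of an idler into a superexponential one. Recovering an exponential acquisition time requires exponentially many bits.

The results are asymptotic, and the degree of the power bound is large and not optimized. The protocol of Theorem 2 saves storage but is not computationally efficient. It remains open to close the factor $(\pi+1)^n$ for one-bin blocks, and to find the tradeoff when a limited number of qubits may pass between blocks.

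## Appendix A: Upper bounds

### 1. Finite-precision records

All our protocols measure one window in every sixteen. For signals in $\mathcal C$, the measured vectors are independent copies of $X$, and $\mathbb E|X|^2\le nP$.

Let $R=\lceil30n\sqrt P/\varepsilon\rceil$, and let $\mathcal B$ be the set of points of $R^{-1}(\mathbb Z+i\mathbb Z)^n$ in the query ball. Then $\log|\mathcal B|=O(n\log n)$. Rounding the real coordinates of an allowed $\beta$ toward zero gives $\beta'\in\mathcal B$ with

$$
|\chi(\beta)-\chi(\beta')|\le2\sqrt{nP}\,\frac{\sqrt{2n}}R\le\frac\varepsilon{10}.
\tag{A1}
$$

For $\beta\in\mathcal B$, the function $e^{i[y,\beta]}$ has period $\pi R$ in each real coordinate of $y$. We store each coordinate modulo $\pi R$, to precision $e^{-n}$. A stored vector occupies $O(n^2)$ bits, and rounding changes $e^{i[y,\beta]}$ by $O(ne^{-n})$.

*Proof of Proposition 1.* The quantity $e^{|\beta|^2/(\kappa n)}e^{i[Y,\beta]}$ has mean $\chi(\beta)$ and modulus at most $e$. By Chebyshev's inequality, its average over $\lceil12e^2/\varepsilon^2\rceil=O(n^2)$ windows has error at most $\varepsilon/2$ with probability at least $2/3$. Equation (A1) and rounding add less than $\varepsilon/2$. The stored windows occupy $O(n^4)$ bits. ∎

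### 2. Covering the query ball

A *setting* consists of a squeezing factor $\lambda\ge1$ and a unitary $U\in U(n)$. Equal single-mode squeezers followed by an interferometer prepare a pure Gaussian state $\psi$ with

$$
|\langle\psi|D(\beta)|\psi\rangle|^2=e^{-V(\beta)},\qquad
V(\beta)=\lambda^{-1}|\operatorname{Re}U\beta|^2+\lambda|\operatorname{Im}U\beta|^2.
$$

Probe a window with $\psi$ and measure the POVM $D(y)|\psi\rangle\langle\psi|D^\dagger(y)\,d^{2n}y/\pi^n$. The outcome is $Y=X+\Xi$, where $\Xi$ is independent of $X$ and has density $e^{-V}/\pi^n$. Gaussian integration gives $\mathbb Ee^{i[\Xi,\beta]}=e^{-V(\beta)}$. Hence

$$
e^{V(\beta)}e^{i[Y,\beta]}
\tag{A2}
$$

is an unbiased estimator of $\chi(\beta)$. If $U$ is diagonal, the probe and measurement factor over bins.

**Lemma 1 (Gaussian covering).** Let $0<x\le1$. There are at most $\lceil2nx^{-n}(1+\log|\mathcal B|)\rceil$ settings, with $\lambda\le2/x$, such that every $\beta\in\mathcal B$ satisfies $V(\beta)\le x\kappa n$ for at least one of them. The same holds with at most $((\pi+1)/x)^n$ diagonal settings.

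*Proof.* Choose $b\le1/2$ with $2\sqrt{b(1-b)}=x$, and put $\lambda=\sqrt{(1-b)/b}\le2/x$. If

$$
|\operatorname{Im}U\beta|^2\le b|\beta|^2,
\tag{A3}
$$

then $V(\beta)\le((1-b)/\lambda+\lambda b)|\beta|^2=x|\beta|^2$.

For Haar-random $U$ and $\beta\ne0$, the ratio $|\operatorname{Im}U\beta|^2/|\beta|^2$ has density proportional to $[t(1-t)]^{n/2-1}$ on $[0,1]$. The normalizing integral is at most $4^{1-n/2}$. Thus Eq. (A3) holds with probability at least

$$
4^{n/2-1}\int_0^b[t(1-t)]^{n/2-1}(1-2t)\,dt=\frac{x^n}{2n}.
$$

Independent choices of $U$ and a union bound over $\mathcal B$ prove the first claim.

For the second, let $J=\lceil\pi/x\rceil\le(\pi+1)/x$, and use all diagonal $U$ with entries $e^{i\pi j/J}$, $0\le j<J$. Each coordinate of $\beta$ can be rotated to within angle $\pi/(2J)\le x/2$ of the real axis. Since $x^2/4\le b$, Eq. (A3) follows. ∎

### 3. Combining the settings in a small register

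*Proof of Theorem 2.* Put

$$
L=sn-7\log n,\qquad x=\frac L{2\kappa n},\qquad N_0=\lceil n^4e^L\rceil.
$$

Since $e^{sn}\ge P$, we have $L\ge(1-7\gamma/200)sn$. Also $x\le1$, because $\kappa\ge1/2$. Take the settings of Lemma 1. Their squeezing is $\frac12\log\lambda=O(\log n)$.

A *real query* is a point of $\mathcal B$ together with a choice of real or imaginary part. A setting *covers* it if $V(\beta)\le L/2$. A *sweep* uses each setting in turn on $N_0$ windows, and the protocol performs $n^7$ sweeps.

For a covered query, the estimator (A2) has modulus at most $e^{L/2}$. By Hoeffding's inequality, its average over $N_0$ windows has error above $\varepsilon/6$ with probability $e^{-\Omega(n^2)}$. There are $e^{O(n\log n)}$ combinations of sweep, setting, and query, and rounding contributes $O(ne^{-n/2})$. With probability $1-o(1)$, all these estimates therefore have error at most $\varepsilon/5$, even after they are themselves rounded to precision $e^{-n}$. We work on this event.

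Let $\mathcal H$ be the set of empirical characteristic functions of $n^4$ stored vectors. It is a fixed finite set with $\log|\mathcal H|=O(n^6)$. Hoeffding's inequality for $n^4$ copies of $X$ shows that some $h^*\in\mathcal H$ is within $\varepsilon/5$ of $\chi$ on every real query.

The protocol keeps a list of real queries with estimated values. A member of $\mathcal H$ *survives* if it is within $2\varepsilon/5$ of every listed value. In particular, $h^*$ always survives. The current prediction for a real query is a median of the survivors' values.

After collecting the data for a setting, the protocol looks for a covered query whose estimate differs from the prediction by more than $2\varepsilon/5$. If it finds one, it lists that query and estimate and ignores the rest of the sweep. In either case it erases the data. After the first sweep that adds nothing, it freezes the list.

Each addition removes at least half of the survivors, so there are at most $\log_2|\mathcal H|<n^7$ additions. Some sweep therefore adds nothing. The frozen predictions are within $3\varepsilon/5$ on every real query. By Eq. (A1), the final error is at most $3\sqrt2\,\varepsilon/5+\varepsilon/10<\varepsilon$.

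The data occupy $O(n^2N_0)=O(S/n)$ bits, and the list occupies $O(n^9)$ bits. Both fit in the register. Finally,

$$
\frac{T_{\rm tot}}T\le\operatorname{poly}(n)\,e^{sn}x^{-n}
\le\operatorname{poly}(n)\left(1-\frac{7\gamma}{200}\right)^{-n}\mathcal T(S)
\le e^{\gamma n}\mathcal T(S).
$$

The diagonal settings cost an additional factor of at most $(\pi+1)^n$. ∎

## Appendix B: Proof of the lower bound

The proof of Theorem 1 has five steps.

1. *Signal properties.* The family of Sec. IV B lies in $\mathcal C$.
2. *Learning implies testing.* A learner must produce a constant total variation (TV) distance.
3. *One pulse.* Its response satisfies Eq. (3).
4. *A limited register.* Only the $S$ largest responses matter.
5. *Acquisition time.* The preceding bounds are incompatible for a short acquisition.

### 1. Signal power and temporal dependence

Attach independent amplitudes to all Poisson points. Thinning and forming the waveform commute with real translations, so each signal is strictly stationary.

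The field before $t$ depends only on marked points before $t+5n$. The field after $t+15n$ depends only on those after $t+6n$. These two histories are independent.

Pulses do not overlap, and the density (2) is at most $2$. The mean power is the pulse rate times the mean pulse energy:

$$
\mathbb E|\xi(t)|^2=\frac\mu w\,\mathbb E\Big[|a|^2+2\sum_{j=1}^m|\zeta_j|^2+|\zeta_{m+1}|^2\Big]=O(n^4q^2)\le P.
$$

Hence the family lies in $\mathcal C$.

It also satisfies the condition $\tau_{\rm dep}\le4e^2T$ of Ref. [5]. There $\tau_{\rm dep}$ is $4T$ times the sum, over separations $g\ge1$, of the TV distance between the joint law of two windows and the product of their laws. A window meets a pulse with probability at most $5n\mu=1/(2e)$, so each distance is at most $1/e$. The distance vanishes for $g\ge16$, which gives $\tau_{\rm dep}\le60T/e<4e^2T$.

### 2. The learning-to-testing reduction

Call $\eta$ *good* if $|\eta|\le\sqrt{\kappa n}-2n^{-3/2}$ and $|\eta_1|^2,|\eta_n|^2\ge1/n$. A direction is good with probability $1-O(1/n)$. Indeed, the excluded shell has relative volume $O(1/n)$, and $|\eta_j|^2/(\kappa n)$ has density $n(1-t)^{n-1}\le n$.

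For good $\eta$ and any $k$, define

$$
\beta=\eta+\frac{i\pi k}{n^2q}.
$$

Then $|\beta-\eta|\le2n^{-3/2}$, so $\beta$ is allowed. We have $[a,\beta]=\phi+[\alpha,\beta-\eta]$. Expanding the sine and integrating over $\alpha$ gives

$$
\mathbb E_0\big[e^{i[a,\beta]}\sin\phi\big]
=\frac i2e^{-n^2|\beta-\eta|^2}+O\big(e^{-n^2|\beta+\eta|^2}\big)
=\frac i2+O(1/n).
\tag{B1}
$$

Let $X^{(t)}$ be the contribution to the window $[0,n)$ of a pulse whose first central group starts at $t$. The values of $t$ for which the pulse can meet the window lie in an interval of length $4n+w<5n$. At most one pulse meets the window, so averaging over arrivals gives

$$
\chi_{\eta,k}(\beta)-\chi_0(\beta)=\mu\int\mathbb E_0\big[e^{i[X^{(t)},\beta]}\sin\phi\big]\,dt.
$$

The integrand vanishes outside that interval. Inside it there are three cases.

* If $0<t<1-3w$, the background cancels in each bin of the window, and $X^{(t)}$ is the central part of $a$. Equation (B1) applies.
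* If $t\le-2w$ or $t\ge1-w$, the window misses the first or the last central signal component. Integrating over that coordinate of $\alpha$ bounds the integrand by $e^{-n}$.
* The remaining values have total length $4w$, and the integrand has modulus at most $1$.

Consequently,

$$
|\chi_{\eta,k}(\beta)-\chi_0(\beta)|\ge\mu\left(\frac{1-3w}2-4w-O(1/n)\right)\ge\frac\mu3>2\varepsilon.
$$

A learner's estimate is within $\varepsilon$ of $\chi_0(\beta)$ with probability at least $2/3$ under the null, and at most $1/3$ under the alternative.

Let $\Delta(\eta,k)$ be the TV distance between the two laws of the final register, conditional on the random tape and the pulse starts. The tape and starts have the same law under both hypotheses. Thus learning requires

$$
\mathbb E_{\rm tape,\,starts}\,\mathbb E_{\eta,k}\,\Delta(\eta,k)\ge\frac13-O(1/n).
\tag{B2}
$$

From now on we fix the tape and starts. All bounds below are uniform in them.

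### 3. Higher moments of a single-pulse response

We use Lieb's inequality [6]: for every pure $n$-mode state $\rho$ and every $p\ge1$,

$$
\int_{\mathbb C^n}|\operatorname{Tr}\rho D(\eta)|^{2p}\,\frac{d^{2n}\eta}{\pi^n}\le p^{-n}.
\tag{B3}
$$

By convexity it also holds for mixed states.

**Lemma 2 (Displacement overlap at every order).** Let $\rho$ be a state of $d\ge n$ modes, let $0\le E\le\mathbb I$, and put $g(\alpha)=\operatorname{Tr}[ED(\alpha)\rho D^\dagger(\alpha)]$. Let $\alpha\sim\mathcal{CN}(0,\sigma^2\mathbb I_d)$ with $\sigma>1$, and assume $\mathbb Eg>0$. For $\eta$ supported on $n$ fixed coordinates, define $G(\eta)=\mathbb E[e^{i[\alpha,\eta]}g]/\mathbb Eg$. Then, for $p\ge1$,

$$
\int_{|\eta|^2\le\kappa n}|G(\eta)|^p\,\frac{d^{2n}\eta}{\pi^n}\le e^{ph\kappa n}p^{-n},
\qquad h=\frac{\sigma^2}{\sigma^4-1}.
$$

*Proof.* Put $\nu=(\sigma^2-1)/(\sigma^2+1)$ and $c=\sigma^2/\sqrt{\sigma^4-1}\ge1$. Let $\Gamma=(1-\nu)^d\nu^{\hat N}$, where $\hat N$ is the total photon number. We have

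$$
A_\eta:=\int e^{-\sigma^2|\beta-\eta|^2/2}D(\beta)\,\frac{d^{2d}\beta}{\pi^d}
=e^{h|\eta|^2/2}\,\Gamma^{1/2}D(c\eta)\Gamma^{1/2}.
\tag{B4}
$$

To check this, use the unnormalized coherent vectors $|x)=e^{x\cdot\hat a^\dagger}|0\rangle$. They satisfy

$$
(y|D(\beta)|x)=\exp(y^\dagger x+y^\dagger\beta-\beta^\dagger x-|\beta|^2/2),\qquad \nu^{\hat N/2}|x)=|\sqrt\nu\,x).
$$

Both sides of Eq. (B4) then have the matrix element

$$
(1-\nu)^d\exp\left[\nu y^\dagger x+\frac{\sigma^2}{\sigma^2+1}\left(y^\dagger\eta-\eta^\dagger x-\frac{|\eta|^2}2\right)\right].
$$

Next, we have the identity

$$
\mathbb E\big[e^{i[\alpha,\eta]}D(\alpha)\rho D^\dagger(\alpha)\big]
=\int\operatorname{Tr}\big[\rho D(y)A_{-\eta}D^\dagger(y)\big]\,D(y)A_\eta D^\dagger(y)\,\frac{d^{2d}y}{\pi^d}.
\tag{B5}
$$

The integral converges in trace norm, by Eq. (B4) and $\int D(y)\Gamma D^\dagger(y)\,d^{2d}y/\pi^d=\mathbb I$. To verify the identity, take the trace against $D(\beta)$. The left side gives $e^{-\sigma^2|\beta+\eta|^2}\operatorname{Tr}\rho D(\beta)$. On the right,

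$$
\operatorname{Tr}[D(y)A_\eta D^\dagger(y)D(\beta)]=e^{i[y,\beta]}e^{-\sigma^2|\beta+\eta|^2/2},
$$

$$
\operatorname{Tr}[\rho D(y)A_{-\eta}D^\dagger(y)]=\int e^{-i[y,\beta']}e^{-\sigma^2|\beta'+\eta|^2/2}\operatorname{Tr}[\rho D(\beta')]\,\frac{d^{2d}\beta'}{\pi^d}.
$$

Fourier inversion in $y$ gives the same value.

Define the positive trace-class operators $\rho_y=\Gamma^{1/2}D^\dagger(y)\rho D(y)\Gamma^{1/2}$ and $E_y=\Gamma^{1/2}D^\dagger(y)ED(y)\Gamma^{1/2}$. Denote their normalized versions by $\bar\rho_y$ and $\bar E_y$. Pair Eq. (B5) with $E$ and divide by its value at $\eta=0$. This gives

$$
G(\eta)=e^{h|\eta|^2}\,\mathbb E_y\Big[\operatorname{Tr}[\bar\rho_yD(-c\eta)]\operatorname{Tr}[\bar E_yD(c\eta)]\Big],
$$

where $y$ has density proportional to $\operatorname{Tr}\rho_y\operatorname{Tr}E_y$. This density does not depend on $\eta$. Each trace is the characteristic function of an $n$-mode reduced state. Jensen's inequality, Cauchy–Schwarz, and Eq. (B3) now bound the integral by $e^{ph\kappa n}c^{-2n}p^{-n}$. ∎

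We apply the lemma to the protocol. Extend the protocol outside $[0,T_{\rm tot})$ by one-bin blocks that prepare vacuum and leave the register unchanged. This accounts for partially observed pulses. The number $M$ of pulses meeting the acquisition satisfies

$$
M\le\frac{T_{\rm tot}}{5T}+2.
\tag{B6}
$$

The gaps between pulses exceed $n$, so no block meets two pulses. Let $v_0$ be the initial register. Let $v_t$ be the register after the last block meeting pulse $t$, and let $z_t$ be that pulse's label. The final register is obtained from $v_M$ by a channel common to both hypotheses, which cannot increase TV distance.

Under the null, $z_t$ is uniform and independent of the past, and $v_t$ is drawn from a kernel depending on $(t,v_{t-1},z_t)$. Write $e_k(z)=e^{2\pi ik\cdot z/q}$. By Eq. (2), the alternative multiplies the transition probability of $(z_t,v_t)$ by

$$
1+\operatorname{Re}[e_k(z_t)F_t],\qquad
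F_t=-ie^{i[n^2z_t,\eta]}\,\mathbb E_0\big[e^{i[\alpha,\eta]}\,\big|\,v_{t-1},z_t,v_t\big].
\tag{B7}
$$

Here $\alpha$ belongs to pulse $t$. The response $F_t$ does not depend on $k$, and $|F_t|\le1$. On transitions of null probability zero we set $F_t=0$.

**Proposition 2 (Uniform pulse bound).** For every value of $(t,v_{t-1},z_t,v_t)$ and every $2\le p\le2n$,

$$
\mathbb E_\eta|F_t|^p\le e^{3\kappa+1}\sqrt n\,(ep\kappa)^{-n}.
$$

*Proof.* By Jensen's inequality, we may condition on more data in Eq. (B7). The signal components are one bin apart, so either all of them cross bin boundaries or none does.

Suppose none does. They then occupy $3n$ consecutive bins. Every block containing a central bin lies within these bins, because its length is at most $n$. Condition on $\zeta$, on all intermediate register values, and on the coordinates of $\alpha$ outside these blocks. As a function of the remaining coordinates, the likelihood is a constant times $\operatorname{Tr}[ED(\alpha)\rho D^\dagger(\alpha)]$. Here $E$ is the product of the selected block effects. The state $\rho$ is the product of the selected probes, displaced by the known contributions of $z_t$ and $\zeta$. Lemma 2 applies with $\sigma=n$, and $ph\kappa n\le3\kappa$.

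Suppose all components cross, with a fraction $f$ in the earlier bin. As in Ref. [5], the displacement on the $m+1$ affected bins is

$$
Z=Ba+(\zeta_j-\zeta_{j-1})_{j=1}^{m+1},\qquad Ba=f(a,0)+(1-f)(0,a).
$$

We have $\|B\|\le1$, and the second term is independent $\mathcal{CN}(0,2\mathbb I)$ noise. Given $Z$ and $z_t$, the registers are independent of $\alpha$, and $\alpha$ is Gaussian with covariance $(n^{-2}\mathbb I+B^\dagger B/2)^{-1}\ge\mathbb I$. Its characteristic function has modulus at most $e^{-|\eta|^2}$. The $p$th power of this function integrates to $p^{-n}$ against $d^{2n}\eta/\pi^n$.

In both cases the integral over the query ball is at most $e^{3\kappa}p^{-n}$. Divide by the ball's measure $(\kappa n)^n/n!$ and use $n!\le e\sqrt n(n/e)^n$. ∎

### 4. From pulse responses to a limited register

The next lemma is classical.

**Lemma 3 (Only the largest responses matter).** Let $\mathbb G=\mathbb Z_q^n$ with $q$ odd, and put $N=|\mathbb G|$. Under $\mathbb P_0$, start from a fixed $v_0\in\{0,1\}^S$. At each step $t=1,\dots,M$, draw a fresh uniform $z_t\in\mathbb G$, and then draw $v_t\in\{0,1\}^S$ from a kernel depending on $(t,v_{t-1},z_t)$.

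Let $F_t=F_t(v_{t-1},z_t,v_t)$ satisfy $|F_t|\le1$. Suppose that, for every $k\in\mathbb G$, multiplying the transition probability of $(z_t,v_t)$ by $1+\operatorname{Re}[e_k(z_t)F_t]$ again gives a probability kernel. Call the resulting law $\mathbb P_k$. Let $\Sigma$ be the largest sum of at most $S$ of the numbers $|F_1|^2,\dots,|F_M|^2$.

Let $0<\delta\le1/16$, let $\ell\ge1$ be an integer, and put $W=(2S+1)^\ell$. If

$$
M\delta^{\ell/2}\le\delta,\qquad N\ge(MW/\delta)^4,
\tag{B8}
$$

then, for uniform $k$,

$$
\mathbb E_k\operatorname{TV}\big(\operatorname{Law}_k(v_M),\operatorname{Law}_0(v_M)\big)\le2\,\mathbb P_0[\Sigma>\delta]+2\sqrt\delta.
$$

*Proof.* We may assume $M\ge1$. We expand the likelihood ratio as a Fourier series in $k$ and discard each frequency once the register has lost track of it. The functions $k\mapsto e_k(u)$, $u\in\mathbb G$, are orthonormal for uniform $k$.

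*A sparse likelihood ratio.* Under $\mathbb P_0$ we construct random polynomials

$$
\Pi_t(k)=\sum_{u\in U_t}c(u)e_k(u),
$$

determined by the history up to step $t$. Each frequency has a degree. Initially $\Pi_0=1$, and its only frequency, $0$, has degree zero. At step $t$, form

$$
\widetilde\Pi_t=\Pi_{t-1}\left(1+\tfrac12F_te_k(z_t)+\tfrac12\bar F_te_k(-z_t)\right),
$$

$$
\widetilde U_t=U_{t-1}\cup(U_{t-1}+z_t)\cup(U_{t-1}-z_t).
$$

Put $\theta=N^{-1/2}$. For every $v$ of positive probability, define the deterministic set

$$
H_t(v)=\{0\}\cup\{u:\mathbb P_0[u\in\widetilde U_t\mid v_t=v]\ge\theta\}.
$$

A step $j\le t$ is *relevant at $t$* if $U_{j-1}+z_j$ or $U_{j-1}-z_j$ meets $H_t(v_t)$. The construction stops at the first $t$ for which one of the following holds:

(a) the three sets forming $\widetilde U_t$ are not disjoint;

(b) more than $S$ steps are relevant at $t$;

(c) the sum of $|F_j|^2$ over the steps relevant at $t$ exceeds $\delta$.

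From that step on, we set $\Pi_t=0$ and $U_t=\emptyset$. Before stopping, each new frequency $u\pm z_t$ receives degree one more than that of $u$. We obtain $\Pi_t$ from $\widetilde\Pi_t$ by keeping the terms whose frequency lies in $H_t(v_t)$ and whose degree is at most $\ell$. By (a), coefficients never merge. They have modulus at most $1$, and the constant term remains $1$.

*Size of the polynomial.* For every $t$ and $d$, we claim

$$
\#\{u\in U_t:\deg u=d\}\le(2S)^d,\qquad
\sum_{u\in U_t:\,\deg u=d}|c(u)|^2\le\delta^d.
\tag{B9}
$$

We use induction on $d$, the case $d=0$ being clear. A term of degree $d\ge1$ in $\Pi_t$ was created at some step $j\le t$ from a term of degree $d-1$ in $\Pi_{j-1}$. Its frequency lies in $H_t(v_t)$, so $j$ is relevant at $t$. Step $j$ creates at most $2(2S)^{d-1}$ such terms, with total squared coefficient at most $\frac12|F_j|^2\delta^{d-1}$. Summing over relevant steps and using (b) and (c) proves the claim.

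In particular, $|U_t|\le W$ and $|\widetilde U_t|\le3W$. It follows that $|H_t(v)|\le4W/\theta$.

*Probability of stopping.* Equation (B8) gives $\theta\le\delta^2/(MW)^2$. Event (a) requires $z_t$ or $2z_t$ to lie in $U_{t-1}-U_{t-1}$. Since $q$ is odd, both are uniform given the past. The total probability of (a) is at most $2MW^2/N\le\delta^2$.

For (b), fix $t$ and $v$, without conditioning on $v_t=v$. Given the history before step $j$, the probability that $U_{j-1}+z_j$ or $U_{j-1}-z_j$ meets the fixed set $H_t(v)$ is at most

$$
\frac{2W|H_t(v)|}N\le8W^2\theta\le\frac{8\delta^2}{M^2}.
$$

By successive conditioning, this happens at more than $S$ steps with probability at most $(8\delta^2/M)^{S+1}$. A union bound over $t$ and $v$ bounds the probability of (b) by

$$
M2^S(8\delta^2/M)^{S+1}\le8\delta^2.
$$

Finally, (c) without (b) implies $\Sigma>\delta$. The stopping probability therefore satisfies

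$$
p_*\le\mathbb P_0[\Sigma>\delta]+9\delta^2.
\tag{B10}
$$

*Approximation of the register law.* Define $\omega_t^k(v)=\mathbb E_0[\Pi_t(k)\mathbf 1_{v_t=v}]$. Let $K_t^k$ be the transition matrix of the register under $\mathbb P_k$. The Markov property gives

$$
(K_t^k\omega_{t-1}^k)(v)=\mathbb E_0[\widetilde\Pi_t(k)\mathbf 1_{v_t=v}].
$$

Stochastic matrices contract the $\ell^1$ norm. Telescoping therefore yields

$$
\|\operatorname{Law}_k(v_M)-\omega_M^k\|_1
\le\sum_{t=1}^M\sum_v\Big|\mathbb E_0\big[(\widetilde\Pi_t-\Pi_t)(k)\mathbf 1_{v_t=v}\big]\Big|.
\tag{B11}
$$

We average over $k$ and divide the discarded terms into three parts.

First, the whole polynomial is discarded at the stopping step. By Eq. (B9),

$$
\mathbb E_k|\widetilde\Pi_t|\le2\,\mathbb E_k|\Pi_{t-1}|\le2(1-\delta)^{-1/2}\le3.
$$

Stopping occurs at most once, so this part contributes at most $3p_*$.

Second, terms of degree $\ell+1$ are discarded. At each step their squared coefficients sum to at most $\delta^\ell$. They contribute at most $M\delta^{\ell/2}\le\delta$.

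Third, terms of degree at most $\ell$ are discarded if their frequency lies outside $H_t(v_t)$. Condition on $v_t=v$, and put $p_u=\mathbb P_0[u\in\widetilde U_t\mid v_t=v]$. The conditional mean of the discarded coefficient at $u\notin H_t(v)$ has modulus at most $p_u<\theta$. Since $\sum_up_u\le3W$, the conditional mean of this part has $L^2(k)$ norm at most $\sqrt{3W\theta}$. Its total contribution is at most $M\sqrt{3W\theta}\le\delta$.

It remains to compare $\omega_M^k$ with the null law. By Eq. (B9),

$$
\mathbb E_k\|\omega_M^k-\operatorname{Law}_0(v_M)\|_1\le\mathbb E_0\mathbb E_k|\Pi_M-1|\le p_*+\sqrt{2\delta}.
$$

The mean $\ell^1$ distance between the two register laws is thus at most

$$
4p_*+2\delta+\sqrt{2\delta}\le4\,\mathbb P_0[\Sigma>\delta]+4\sqrt\delta,
$$

where we used Eq. (B10) and $\delta\le1/16$. TV distance is half of this. ∎

### 5. From the register bound to acquisition time

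*Proof of Theorem 1.* Suppose $T_{\rm tot}/T<e^{-\gamma n}\mathcal T(S)$. We have $e^n\le\mathcal T(S)\le n^{2n}$, so Eq. (B6) gives

$$
M\le e^{-\gamma n}\mathcal T(S)\le n^{2n}.
$$

*The range $n\le S\le e^n$.* Choose

$$
\delta=S^{-\gamma/2},\qquad
\ell=2+\left\lceil\frac{8n\log n}{\gamma\log S}\right\rceil,\qquad
p=\frac2s\in[2,2n].
$$

Then $\delta\le n^{-\gamma/2}\le1/16$ and $\delta^{(\ell-2)/2}\le n^{-2n}$. Moreover,

$$
\log\frac{MW}\delta\le2n\log n+7n+\frac{16}\gamma n\log n\le\frac{20}\gamma n\log n\le\frac14\log N.
$$

Thus Eq. (B8) holds, and Lemma 3 applies for every $\eta$.

By Hölder's inequality, $\Sigma>\delta$ implies

$$
\sum_t|F_t|^p>S^{1-p/2}\delta^{p/2}=Se^{-n-\gamma n/2}.
$$

The null law does not depend on $\eta$. Proposition 2 and Eq. (1) therefore give

$$
\mathbb E_\eta\mathbb E_0\sum_t|F_t|^p\le O(\sqrt n)\,M\left(\frac s{2e\kappa}\right)^n
=O(\sqrt n)\,\frac{MSe^{-n}}{\mathcal T(S)}.
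$$

Markov's inequality and Lemma 3 now yield

$$
\mathbb E_{\eta,k}\Delta(\eta,k)\le O(\sqrt n)\,e^{-\gamma n/2}+2n^{-\gamma/4}=o(1).
$$

This contradicts Eq. (B2).

*The range $S>e^n$.* Here $\mathcal T(S)=(2e\kappa)^n$. Put $I(\eta)=\mathbb E_0\sum_t|F_t|^2$. Proposition 2 with $p=2$ gives $\mathbb E_\eta I=O(\sqrt n)e^{-\gamma n}$.

The likelihood ratio

$$
\Lambda_t=\prod_{j\le t}\big(1+\operatorname{Re}[e_k(z_j)F_j]\big)
$$

is a martingale under the null. Stop it when $|\Lambda_t-1|$ first exceeds $1/10$. Its increments up to that time have modulus at most $1.1|F_t|$. By orthogonality of the increments and Chebyshev's inequality, it stops with probability at most $121I(\eta)$. Hence

$$
\mathbb E_{\eta,k}\Delta(\eta,k)\le\mathbb E_{\eta,k}\mathbb E_0(1-\Lambda_M)_+\le\frac1{10}+o(1).
$$

This again contradicts Eq. (B2). ∎

*Remark (independent channel uses).* For the model of Ref. [1], keep only the central $n$ coordinates of $a$ as the channel displacement. Equation (B1) gives a gap $1/2-O(1/n)$, which exceeds $2\varepsilon$ at $\varepsilon=1/5$. Proposition 2 follows from Lemma 2 with $d=n$, and the rest of the proof is unchanged, with $M$ equal to the number of uses. The protocol of Appendix A uses only independent copies of $X$ with $\mathbb E|X|^2\le nP$, so it applies as well.
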